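# ACCURATE CONVEX OPTIMIZATION BY ORACLE CALLS NEEDS SUPERQUADRATIC TIME ON TURING MACHINES

Claude

*Autonomous unpublished manuscript*

We prove unconditional lower bounds on the work done between oracle calls in convex optimization. Let the dimension be $n$ and the relative accuracy $2^{-L}$, with $200\lceil\log_2 n\rceil\le L\le n^5$, and charge $nL$ steps for each call. A deterministic multitape Turing machine that minimizes Lipschitz convex functions from values and subgradients needs $\Omega(n^3L^2/\log^3 n)$ steps, however many calls it makes. Finding a point from a separation oracle takes such a machine $\Omega(n^3L^2/\log n)$ steps. Randomized minimization takes $\Omega(n^{9/4}L/\log^{1/4}n)$ steps. The bounds count only the movement of data. They extend to machines that access memory in long pages, but not to random access by single words.

**1. Introduction.** Each iteration of the ellipsoid method updates a matrix of order $n$. Burrell and Todd [5] showed that, for linear inequalities, the ellipsoid can be described by weights on the inequalities together with certified bounds, and that the matrix can be rebuilt from the weights. They also remarked on the high precision demanded by the convergence proofs. One might hope that the matrix is only a convenience, and that a better method could consult it rarely, or to a few digits. We show that no deterministic method can avoid a comparable amount of work on a Turing machine.

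We consider two problems on a ball of radius $R$ in $\mathbb R^n$, which also contains all queries.

**(F)** A convex subset $X$ of the ball contains a ball of radius $2^{-L}R$. Given $x\notin X$, an oracle returns $a$ with $a^T(x'-x)<0$ for all $x'\in X$. Find a point of $X$.

**(M)** A convex function $f$ has Lipschitz constant $G$. Given $x$, an oracle returns $f(x)$ and a subgradient. Find $x$ with $f(x)\le\min f+2^{-L}GR$.

Throughout, $n$ is sufficiently large, and

$$\ell=\lceil\log_2 n\rceil,\qquad 200\,\ell\le L\le n^5. \tag{1}$$

In this range both problems need $\Theta(nL)$ calls [13], [14]. Jiang, Lee, Song and Wong [9] attain this number with $O(n^3L)$ arithmetic operations by a randomized method, and a recent preprint [16] gives a deterministic method with quadratic work per iteration. Conjecture 1.7 of [9] asserts that (F) requires time $\Omega(n^3L)$. The evidence offered there rests on the unproved online matrix–vector conjecture. Counting calls shows only that $\Omega(nL)$ vectors must be handled.

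We measure a method by its *cost*, which is essentially the number of $L$-digit vectors it exchanges with its memory and with the oracle. Computation is free, and so is a fast memory of $10^{-4}n^2L$ bits. Under (1) we obtain the following lower bounds, up to constant factors. In the last column each call is charged $nL$ steps.

| Problem | Methods | Cost | Multitape Turing time |
|---|---|---|---|
| (F) | deterministic | $n^2L/\ell$ | $n^3L^2/\ell$ |
| (M) | deterministic | $n^2L/\ell^3$ | $n^3L^2/\ell^3$ |
| (M) | randomized | $n^{5/4}/\ell^{1/4}$ | $n^{9/4}L/\ell^{1/4}$ |

The second line is the main result. It implies that a deterministic method making $O(nL)$ calls must move $\Omega(n/\ell^3)$ vectors per call, which is nearly a whole matrix. If an arithmetic operation is priced as one on $L$-digit numbers, the first two lines match the operation counts above to within logarithmic factors. (We do not analyze the rounding errors of those methods.) The first line proves the conjecture of [9] for deterministic multitape machines in the range (1).

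The closest earlier work bounds the number of calls when the *total* memory is small. Marsden, Sharan, Sidford and Valiant [10] introduced the device of a random matrix that must be respected before the oracle says anything useful. For minimization with $n^{2-\alpha}$ bits, Blanchard, Zhang and Jaillet [3] showed that about $n^{1+\alpha/3}$ calls are needed deterministically, and Chen and Peng [6] obtained about $n^{1+\alpha/6}$ for randomized methods at high accuracy. A preprint [11], which we quote from memory, raises these exponents to $\min\{8/5,(4+2\alpha)/3\}$ and $1+\alpha/2$. Stronger bounds are known for (F) [2], [15]. Such results say nothing about the running time of a method that stores all its cuts. Ours do, and they also give new bounds on calls; see §6.

We borrow the random matrix and the use of encoding arguments from [10], [6]. Resisting oracles come from [13], decreasing offsets from [12], and norm-like "wall" terms from Bubeck, Jiang, Lee, Li and Sidford [4]. The memory model is essentially that of Aggarwal and Vitter [1]. The counting in §2 adapts the cell-sampling argument of Clifford, Grønlund and Larsen [7]; information arguments for on-line Turing machines go back to Hennie [8]. The main new ingredient is the oracle of §4. It forces $\Omega(n/\ell)$ successive matrix–vector products before the optimality gap falls by a constant factor.

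In §2 we define the cost and show when a stage of the computation must be expensive. §3 treats (F). Deterministic minimization is the subject of §4 and randomized minimization that of §5. §6 discusses consequences and limitations, and the Appendix proves two standard estimates.

Our notation is as follows. Norms are Euclidean unless marked otherwise, and $\Pi_W$ is the orthogonal projection onto a subspace $W$. Given orthonormal $v_1,v_2,\dots$, we write $P_k$ for the projection onto the orthogonal complement of $v_1,\dots,v_k$. We set

$$d=\lfloor n/2\rfloor,\qquad b=\lfloor L/2\rfloor\ge100\,\ell,\qquad \delta=2^{-b},\qquad \eta=2^{-b/2}.$$

By scaling we take $R=n^2$ and $G=n^52^b$.

**2. The cost of a stage.** A *method* has a fast memory of $\lfloor10^{-4}n^2L\rfloor$ bits and a slow memory of $n^{10}$ pages, each of $\ell nL$ bits. Both start blank. A randomized method also has free access to an unlimited random seed. There are two kinds of step.

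- A *transfer*, of cost $\ell$, selects a page and replaces that page and the fast memory by any function of the two.
- A *call*, of cost 1, selects a query and replaces the fast memory by any function of it and the exact answer.

Every selection is a function of the fast memory. All these functions are arbitrary measurable ones and may depend on the seed. The output counts as a last query. A unit of cost thus corresponds to one vector of $nL$ bits. Allowing pages of a single vector, at cost 1, would weaken our bounds by at most a factor $\ell$.

PROPOSITION 2.1. *Consider a multitape Turing machine whose queries and answers are written with $O(L)$ digits per coordinate, and which is charged $nL$ steps per call. A run of $T\le n^8L$ steps can be simulated at cost $O(T/nL)$.*

PROOF. Cut each work tape into blocks of $\Theta(\ell nL)$ cells, one to a page. Keep in fast memory the state, the head positions, the query and answer tapes, and the three blocks around each head. The machine can then run for one block length without a transfer, after which $O(1)$ transfers restore the arrangement. ■

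All our instances are built on a hidden matrix. Write $x=(z,y)$ with $z,y\in\mathbb R^d$, ignoring one variable if $n$ is odd. Let $M$ be a $d\times d$ matrix with rows $M_i$, whose entries are independent and uniform on $\{0,\delta,\dots,1-\delta\}$. Call a query *legal* if

$$\|y-Mz\|_\infty\le\delta .$$

An *adversary* answers the calls in consecutive stages. It draws random vectors $v_1,v_2,\dots$, independently of $M$ and the seed. In stage $k$ it uses only $M$, $v_1,\dots,v_k$ and the queries so far. At each call it either answers or ends the stage, and in the latter case the same call passes to the next stage. The cost of a stage includes its first and last calls.

Fix a stage. Let $v$ be its vector, and let $\omega$ consist of the seed and the earlier vectors. Everything before the stage is determined by $(\omega,M)$. Suppose that for some positive integer $t\le d/2000$ the following hold for every $(\omega,M)$.

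**(A)** There is a family of at most $2^{d/100}$ strings, called *tables*, each of at most $d^2b/200$ bits, with this property. If the stage ends at cost at most $t$, its answers can be recomputed in order from $\omega$, $v$, the queries made so far in the stage, one table, and a *hint* of at most $db/50$ bits. The rule for doing so does not depend on $M$.

**(B)** For every subspace $U$ of dimension at most $d/20$, the probability over $v$ that the stage ends, although each of its legal queries has $z$ within $\eta$ of $U$, is at most $2^{-d/20}$.

PROPOSITION 2.2. *Under* (A) *and* (B), *the stage ends at cost at most $t$ with probability at most $2^{1-d/100}$.*

PROOF. Fix $\omega$, and call such a stage *short*. Call $M$ *easy* if the stage is short with probability at least $2^{-d/100}$ over $v$. It suffices to show that $M$ is easy with probability at most $2^{-d}$.

The *record* of a short stage consists of its table, the initial fast memory, and the numbers and initial contents of the pages it touches. Since $nL\le5db$ and $n^2L\le10d^2b$, a record has at most $d^2b/100$ bits. For a given $M$, the number of records that can occur is at most $2^{d/100}(n^{10}+1)^{t/\ell}\le2^{d/50}$. If $M$ is easy, one record therefore occurs with probability at least $2^{-3d/100}$.

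Let $m=\lfloor d/20\rfloor$. Run the stage from the same initial state with independent copies $v^1,\dots,v^m$ of $v$. We ask that each run be short with this record, and that run $j$ contain a legal query $(z^j,y^j)$ with

$$\operatorname{dist}\bigl(z^j,\operatorname{span}(z^1,\dots,z^{j-1})\bigr)>\eta . \tag{2}$$

Applying (B) to one run after another shows that, for easy $M$, this happens with probability at least $(2^{-3d/100}-2^{-d/20})^m\ge2^{-dm}$.

A *code* consists of a record, $m$ hints, and the positions of $m$ queries in their runs. As $d\le21m$, there are at most $2^{mdb/4}$ codes. From a code and $v^1,\dots,v^m$ we can simulate the runs and recover all the $(z^j,y^j)$ without knowing $M$.

Now fix a code and vectors $v^j$ that yield points of the ball satisfying (2). We bound the probability over $M$ that all these points are legal. By (2) and the Cauchy–Binet formula, $[z^1,\dots,z^m]$ has a minor of order $m$ and absolute value at least $\eta^m2^{-d/2}$. Add to $M_i$ a vector uniform on $[0,\delta)^d$. The result $M_i'$ is uniform on the unit cube, and legality gives

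$$|M_i'z^j-y^j_i|\le\delta(1+\sqrt d\,R)\le n^3\delta/2\quad\text{for all } j.$$

Conditioning on the coordinates outside the minor, we see that this has probability at most $2^{d/2}(n^3\delta/\eta)^m$. The rows are independent and $b\ge100\ell$, so all the points are legal with probability at most $2^{-0.4mdb}$. Summing over codes,

$$2^{-dm}\Pr[M\text{ is easy}]\le2^{mdb/4}\,2^{-0.4mdb},$$

which gives the required bound. ■

Consecutive stages share just one call. A union bound therefore gives

COROLLARY 2.3. *Suppose that $N$ stages satisfy* (A) *and* (B), *and that $Nt\le n^7$. With probability $1-o(1)$, a method stopped at cost $Nt$ has not ended the last of them.*

We also need two estimates, proved in the Appendix. Let $v$ be uniform on the unit sphere of a subspace of $\mathbb R^d$ of dimension at least $0.99d$. For fixed $a$ with $\|a\|\le1$, $s>0$, and a fixed subspace $W$ of dimension at most $d/10$,

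$$\Pr[a^Tv>s]\le2^{-ds^2/2}, \tag{3}$$

$$\Pr[\|\Pi_Wv\|^2>1/2]\le2^{-d/5}. \tag{4}$$

Moreover, (3) holds with $v$ replaced by $\sum\alpha_jv_j$, where the $v_j$ are independent copies of $v$ and $\sum\alpha_j^2\le1$.

**3. Separation oracles.** For (F) we lead the method along a random walk with shrinking steps. Let

$$t=\lfloor d/2000\rfloor,\qquad K=\lfloor d/(320\ell)\rfloor,\qquad N=K\lfloor b/4\rfloor,\qquad\theta=2^{-1/K}.$$

Then $\theta^N\ge2^{-b/4}$, $\sum_{j\ge1}\theta^j\le2K$ and $\sum_{j\ge1}\theta^{2j}\le K$. Take $v_1,\dots,v_N$ independent and uniform on the unit sphere, and put $c_k=\sum_{j\le k}\theta^jv_j$. Let $X$ be the ball of radius $2^{-L}R$ about $(c_N,Mc_N)$. Its center has norm at most $2K(d+1)\le R/2$. We stop the method at cost $Nt$.

In stage $k$ the adversary applies the first rule that fits.

1. A query that has been answered before receives the same answer.
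2. An illegal query receives the outer normal of the first inequality $\pm(y_i-M_iz)\le\delta$ that it violates.
3. If $\|z-c_k\|>\theta^k/2$, the answer is $(z-c_k,0)$.
4. Otherwise the stage ends.

The inequalities in rule 2 hold on $X$, since $2^{-L}R\sqrt{d+1}<\delta$. In rule 3 let $a=(z-c_k)/\|z-c_k\|$. As $2^{-L}R<\theta^k/4$, the answer is valid provided $a^T(c_N-c_k)\le\theta^k/4$. The vector $a$ is independent of $v_{k+1},\dots,v_N$, so by (3) this fails with probability at most $2^{-d/(32K)}\le n^{-10}$. Hence, with probability $1-o(1)$, every answer strictly separates its query from $X$.

For (A), let the table list the rows of $M$ used in the stage. There are at most $(ed/t)^t\le2^{d/100}$ tables, each of at most $tdb+d$ bits. For each call the hint names either a row and a sign, or the index of the point $c_j$ used. This takes at most $7\ell$ bits per call.

For (B), suppose that the query ending the stage has $z$ within $\eta$ of $U$. Then $v_k$ is within $1/2+\eta/\theta^k<2^{-1/2}$ of $U+\operatorname{span}(c_{k-1})$, and (4) applies.

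By Corollary 2.3, some choice of $M$ and the $v_k$ makes all answers valid and leaves the last stage unfinished. These answers extend to an oracle for $X$. A deterministic method given that oracle repeats the same steps, and none of its queries lies in $X$. We have proved

THEOREM 3.1. *Under* (1), *every deterministic method for* (F) *has cost $\Omega(n^2L/\ell)$ on some instance.* ■

**4. Subgradient oracles.** For (M) the answers must fit one convex function, so each new supporting hyperplane must pass below all the values already reported. We achieve this in two ways. The informative part of a subgradient is made almost orthogonal to the queries of the current stage. Older queries are protected by a wall term whose *squared* coefficient decreases by only $O(\ell/n)$ per stage.

The adversary keeps a list of convex functions, called *pieces*. It answers with the value and a subgradient of the first piece that attains the maximum. The list starts with the $2d$ *penalties*

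$$\pm n^42^b(y_i-M_iz)-1. \tag{5}$$

At an illegal query some penalty exceeds $n^4-1$. Let

$$t=\Bigl\lfloor \frac d{1600\ell}\Bigr\rfloor,\quad K=\Bigl\lfloor \frac t{64}\Bigr\rfloor,\quad H=\Bigl\lfloor \frac b{20\ell}\Bigr\rfloor,\quad\tau=t^{-1/2},\quad\Lambda_k=8\tau\sqrt{K-k}.$$

Thus $\Lambda_k\le1$ and

$$\Lambda_k^2+64\tau^2=\Lambda_{k-1}^2. \tag{6}$$

There are $H$ *phases*, numbered from 0, each of $K$ stages. We stop the method at cost $HKt\le n^7$.

4.1. *Adding pieces.* Each phase has its own independent, uniformly random orthonormal vectors $v_1,\dots,v_K$, whose sum we denote by $\zeta^*$. Phase $r$ has a center $c_r$ and a level $h_r$, given by $c_0=0$, $h_0=0$ and

$$c_{r+1}=c_r+n^{-r}\zeta^*,\qquad h_{r+1}=h_r-n^{-4r}/2. \tag{7}$$

Within the phase we use the coordinate $\zeta=n^r(z-c_r)$. To *add* a function $\phi$ means to append the piece $h_r+n^{-4r}\phi(\zeta)$, and we call $\phi$ the *local form* of that piece.

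The phase begins by adding $20\|\zeta\|-n^2$. A query is *near* if it is legal and $\|\zeta\|\le n^2$. Other queries are answered from the list as it stands.

Suppose that the $i$th call of the run is near and occurs in stage $k$. Let $\zeta_i$ be its coordinate, with entries rounded to multiples of $n^{-23}$. The near queries of this stage, including this one, are *current*. The near queries answered in earlier stages of this phase are *old*. Write $P=P_{k-1}$. Set $a=P\zeta_i/\|P\zeta_i\|$ if $\|P\zeta_i\|>n^{-9}$, and $a=0$ otherwise. For old $j$ put

$$u_j=P\zeta_j-(a^T\zeta_j)a .$$

The stage maintains a set $J$ of old queries, initially empty. Let $\mathcal C$ be the set of $q\in\mathbb R^d$ satisfying

$$Pq=q,\qquad q^T\zeta_j=0\ \ (j\in J),\qquad|q^T\zeta_j|\le n^{-22}\ \ (j\text{ current}), \tag{8}$$

and let $p$ be the point of $\mathcal C$ nearest to $v_k$. If some old $j$ violates

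$$|p^T\zeta_j|\le\tau\|u_j\|+n^{-10}, \tag{9}$$

put the first such $j$ into $J$, recompute $p$, and repeat.

Once (9) holds for all old $j$, the stage ends if $\|v_k-p\|^2>1/2$. Otherwise set

$$w=\Lambda_ka-8p,\qquad\phi_i(\zeta)=\bar w^T\zeta-in^{-8}, \tag{10}$$

where $\bar w$ is $w$ rounded to multiples of $n^{-23}$. The adversary adds $\phi_i$ and then answers.

Since $0\in\mathcal C$, both $\|p\|$ and $\|v_k-p\|$ are at most 1. Also $\|v_k-p\|^2\le1/2$ implies $p^Tv_k\ge1/4$. Hence

$$\|w\|\le9,\qquad w^Tv_k\le-1,\qquad w^Tv_j=0\ \ (j<k). \tag{11}$$

PROPOSITION 4.1. *At all times $|J|\le t$.*

PROOF. Every $q\in\mathcal C$ has $|q^Ta|\le n^{-13}$, and hence $|q^T\zeta_j-q^Tu_j|\le2n^{-11}$ for old $j$. Suppose that $j$ enters $J$ and $p$ changes to $p'$. Then $p$ violates (9) while $p'^T\zeta_j=0$, so $|(p-p')^Tu_j|>\tau\|u_j\|$. Therefore $\|p-p'\|>\tau$. As $p'$ lies in the convex set onto which $p$ was the projection,

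$$\|v_k-p'\|^2\ge\|v_k-p\|^2+\|p-p'\|^2>\|v_k-p\|^2+1/t.$$

The set $\mathcal C$ only shrinks during a stage, and $\|v_k-p\|^2$ never exceeds 1. ■

4.2. *Consistency of the answers.* We next check that adding a piece never changes an earlier answer.

PROPOSITION 4.2. *At every query already answered, each piece added later is strictly smaller than the value reported. Every value reported in phase $r$ exceeds $h_r-n^{-4r}/4$.*

PROOF. By (7), a piece with local form $\phi$ in phase $r+1$ has local form $-1/2+n^{-4}\phi(n(\zeta-\zeta^*))$ in phase $r$. Also $\|\zeta^*\|\le\sqrt n$ and $\phi_i(\zeta)\le10\|\zeta\|$. Downward induction on $r$ shows that, in the units of phase $r$, every piece of phase $r$ or later is at most $20\|\zeta\|$, and every piece of a later phase is at most

$$-0.4+20n^{-3}\|\zeta\|. \tag{12}$$

In particular, all pieces other than penalties are at most $20n^2$ on the ball. This settles illegal queries. At a legal query that is not near, the local value exceeds $19\|\zeta\|$, which is more than any $\phi_i$ of that phase and more than (12).

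It remains to consider a near query $j$, answered in stage $k'$. Put $\beta_j=\Lambda_{k'}\|P_{k'-1}\zeta_j\|$. The two roundings together change the value of any $\phi_i$ at this query by at most $n^{-20}$. By (8) and (10), the local value reported is at least

$$\beta_j-jn^{-8}-2n^{-9}. \tag{13}$$

Since $j\le n^7$, this exceeds $-1/4$, which in turn exceeds (12).

Now let $\phi_i$ be added later in the same phase, in stage $k$. If $j$ is current, (8) gives $w^T\zeta_j\le\beta_j+8n^{-22}$. If $j$ is old, we use (9), the identity $(a^T\zeta_j)^2+\|u_j\|^2=\|P\zeta_j\|^2$, the Cauchy–Schwarz inequality and (6):

$$\begin{aligned}
w^T\zeta_j&\le\Lambda_k|a^T\zeta_j|+8\tau\|u_j\|+8n^{-10}\\
&\le\Lambda_{k-1}\|P_{k-1}\zeta_j\|+8n^{-10}\\
&\le\beta_j+8n^{-10}.
\end{aligned}$$

The last step holds because $k'\le k-1$. In both cases $\phi_i$ is at most $\beta_j-in^{-8}+n^{-9}$ at query $j$. This is less than (13), since $i>j$. ■

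4.3. *Counting the cost.* The oracle depends on past queries, and these may carry information about $M$. Proposition 4.1 limits how much of this information one stage can recover.

PROPOSITION 4.3. *Every stage satisfies* (A) *and* (B).

PROOF. For (A), let the table list the $\zeta_j$ for $j$ in the final set $J$. Let it also list the pieces that existed before the stage and supply an answer during it. Each list is a choice of at most $t$ items from fewer than $n^8$, all determined by $(\omega,M)$. Thus there are at most $n^{16t}\le2^{d/100}$ tables. An item is specified by an index together with at most one row of $M$ or one rounded vector. A rounded vector has at most $26\ell\le b$ bits per entry, so a table has at most $2t(db+O(\ell))\le d^2b/200$ bits.

The hint gives the number of the first call. For each call it says whether the query is legal and which piece answers it. For each member of $J$ it says at which call that member entered. This takes $O(t\ell)=O(d)$ bits. From these data we can form (8) at each near query, recompute $p$ and $\phi_i$, and so obtain every answer.

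For (B), let $J$ range over all sets of at most $t$ old queries, and put

$$W_J=U+\operatorname{span}\bigl(c_r,\ v_1,\dots,v_{k-1},\ \zeta_j\ (j\in J)\bigr).$$

There are at most $2^{d/200}$ such subspaces, each of dimension at most $d/10$. By (4), except with probability at most $2^{-d/20}$, all of them satisfy $\|\Pi_{W_J}v_k\|^2\le1/2$.

Assume this, and suppose that every legal query of the stage has $z$ within $\eta$ of $U$. Then every current $\zeta_j$ is within $n^H\eta+\sqrt d\,n^{-23}\le n^{-22}$ of each $W_J$. Hence $v_k-\Pi_{W_J}v_k$ satisfies (8) for the set $J$ actually in use. It follows that $\|v_k-p\|^2\le1/2$, and the stage does not end. ■

Finally we locate a point with a small value. Given the history up to stage $k$, the vector $\sum_{j>k}v_j$ is uniform on a sphere of radius at most $\sqrt K$ in the range of $P_k$. By (3) and (11),

$$\Pr[w^T\zeta^*>-3/4]\le2^{-d/(2592K)}\le n^{-10}$$

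for each $w$ constructed. By Corollary 2.3 we can therefore fix $M$ and the random vectors so that the last stage does not end and every $w$ has $w^T\zeta^*\le-3/4$.

Let $f$ be the maximum of the final list. It is convex, with Lipschitz constant at most $G$. By Proposition 4.2, all the answers are those of a fixed oracle for $f$.

Suppose that the run stops in phase $r$. The numbers $h_s-n^{-4s}/4$ decrease with $s$, so every query has

$$f(x)>h_r-n^{-4r}/4. \tag{14}$$

Let $x^*=(c_{r+1},Mc_{r+1})$, which lies in the ball. In any phase $s\le r$, its coordinate is within $n^{-1/2}$ of the vector $\zeta^*$ of that phase. All pieces of phase $s$ therefore have local value at most $-0.7$ at $x^*$, and the penalties equal $-1$. The numbers $h_s-0.7n^{-4s}$ increase with $s$, so

$$f(x^*)\le h_r-0.7n^{-4r}. \tag{15}$$

The gap between (14) and (15) is at least $0.45\cdot2^{-b/5}$, whereas $2^{-L}GR\le n^72^{-b}$. No query is accurate enough. We have proved

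THEOREM 4.4. *Under* (1), *every deterministic method for* (M) *has cost $\Omega(n^2L/\ell^3)$ on some instance.* ■

**5. Randomized methods.** Here the function must be chosen before the run. Let

$$t=\lfloor d/2000\rfloor,\qquad\tau=(20\ell/d)^{1/2},\qquad K=\lfloor(6\tau)^{-1/2}\rfloor,\qquad\gamma=1/(4K),$$

and take uniformly random orthonormal $v_1,\dots,v_K$. Define

$$\psi_k(z)=\max\{a^Tz:\ \|a\|\le1,\ |a^Tv_j|\le\tau\text{ for }j\le k\}.$$

Note that $\psi_k(z)\ge\|P_kz\|$. As the subgradient of $\psi_k$ we use the maximizer of least norm. Let $f_k$ be the maximum of the penalties (5) and the functions

$$-v_j^Tz-j\gamma+3(K-j)\psi_k(z),\qquad j\le k. \tag{16}$$

Its oracle uses the first maximal piece. The instance is $f=f_K$. At $z^*=\sum v_j$ we have $\psi_K(z^*)\le K\tau$, so

$$f(z^*,Mz^*)\le-1+3K^2\tau\le-1/2 .$$

We compare the oracle for $f$ with an adversary having $K-1$ stages, and stop the method at cost $(K-1)t$. Stage $k$ ends at the first legal query with

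$$v_k^Tz>2\|P_kz\|+\gamma/2. \tag{17}$$

All other queries are answered as for $f_k$. An illegal query receives the same penalty from $f_k$ as from $f$.

Consider a legal query answered in stage $k$, and let $a$ be the subgradient of $\psi_k$ there. By (3), except with probability $4Kn^{-10}$, we have $|a^Tv_j|\le\tau$ and $|v_j^Tz|\le\tau\|P_kz\|$ for all $j>k$. Then $\psi_K$ and $\psi_k$ have the same value and subgradient at $z$. Since (17) fails, for $j>k$ the $j$th function in (16) for $f$ exceeds the $k$th by at most

$$v_k^Tz+\tau\|P_kz\|-\gamma-3\|P_kz\|<0.$$

Hence $f$ and $f_k$ give the same answer. The value is at least $-(k+1/2)\gamma>-1/4$, because $k<K$. Thus, with probability $1-o(1)$, the two runs agree until the last stage ends, and no query answered is accurate enough.

Condition (A) holds as in §3. The table lists the rows used, and the hint names the maximal piece at each call. For (B), suppose that $z$ satisfies (17) and is within $\eta$ of $U$. The distance from $v_k$ to $U+\operatorname{span}(v_1,\dots,v_{k-1})$ is then at most $(\|P_kz\|+\eta)/v_k^Tz\le1/2$, and (4) applies. Corollary 2.3, with an average over the instances, gives

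THEOREM 5.1. *Under* (1), *every randomized method that solves each instance of* (M) *with probability at least $1/2$ has worst-case cost $\Omega(n^{5/4}/\ell^{1/4})$.* ■

The Turing times stated in §1 follow from Theorems 3.1, 4.4 and 5.1 by Proposition 2.1.

**6. Discussion.** If a method has no slow memory, its cost is its number of calls. With $10^{-4}n^2L$ bits, and under (1), problem (M) therefore needs $\Omega(n^2L/\ell^3)$ calls deterministically and $\Omega(n^{5/4}/\ell^{1/4})$ calls with randomization. These bounds apply even at quadratic memory, where those of [3] and [6] become linear.

The function in Theorem 4.4 can be replaced by the maximum of the supporting affine functions actually returned. The answers stay valid and the minimum does not increase. The lower bound thus already holds for minimizing the largest violation in a finite system of linear inequalities, when the oracle reports a most violated one.

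It also applies to the dual bounds that motivated [5]. By (14), the functions $f$ and $\max\{f,\,h_r-n^{-4r}/4\}$ give the same answers, and by (15) their minima differ by more than twice the tolerance. A deterministic method cannot even estimate the optimal value within the cost allowed in §4, whether by dual variables or otherwise.

Two limitations should be noted. First, Proposition 2.2 needs a short stage to have few possible sets of pages. This fails when single words can be addressed freely, and we prove nothing for such machines or for unit-cost real arithmetic. Second, the instances of §§3 and 4 depend on the run. For randomized methods facing a fixed oracle we have only the smaller bound of §5, and we do not know whether its exponent is best possible.

**Appendix.** We prove (3) and (4). Let $v$ be uniform on the unit sphere of a subspace $E$ of dimension $d'\ge0.99d$. A standard Gaussian vector in $E$ can be written as $\xi=\|\xi\|v$, with independent factors.

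By Jensen's inequality, $\mathbb E\|\xi\|^{2j}\ge d'^j$. The even moments of $a^Tv$ are therefore at most those of $a^T\xi/\sqrt{d'}$, and its odd moments vanish. Hence $\mathbb E\exp(\lambda a^Tv)\le\exp(\lambda^2/2d')$. By independence the same bound holds for $\sum\alpha_jv_j$. Markov's inequality bounds the tail by $\exp(-d's^2/2)$, which gives (3).

For (4), replacing $W$ by $\Pi_EW$ does not decrease $\|\Pi_Wv\|$, so we may assume that $W\subset E$. Let $k=\dim W\le d/10$. The event in (4) says that $\|\Pi_W\xi\|^2-\|\xi-\Pi_W\xi\|^2>0$. The two terms are independent chi-squared variables with $k$ and $d'-k$ degrees of freedom. Markov's inequality, applied to the exponential of one quarter of their difference, bounds the probability by $2^{k/2}(3/2)^{-(d'-k)/2}\le2^{-d/5}$.

**References**

[1] Aggarwal, A. and Vitter, J. S. (1988). The Input/Output Complexity of Sorting and Related Problems. *Comm. ACM* **31** 1116–1127.

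[2] Blanchard, M. (2024). Gradient Descent is Pareto-Optimal in the Oracle Complexity and Memory Tradeoff for Feasibility Problems. *65th Sympos. on Foundations of Computer Sci.*, IEEE.

[3] Blanchard, M., Zhang, J. and Jaillet, P. (2023). Quadratic Memory is Necessary for Optimal Query Complexity in Convex Optimization: Center-of-Mass is Pareto-Optimal. *36th Conf. on Learning Theory*.

[4] Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y. and Sidford, A. (2019). Complexity of Highly Parallel Non-Smooth Convex Optimization. *Adv. Neural Inform. Processing Systems* **32**.

[5] Burrell, B. P. and Todd, M. J. (1985). The Ellipsoid Method Generates Dual Variables. *Math. Oper. Res.* **10** 688–700.

[6] Chen, X. and Peng, B. (2023). Memory-Query Tradeoffs for Randomized Convex Optimization. *64th Sympos. on Foundations of Computer Sci.*, IEEE.

[7] Clifford, R., Grønlund, A. and Larsen, K. G. (2015). New Unconditional Hardness Results for Dynamic and Online Problems. *56th Sympos. on Foundations of Computer Sci.*, IEEE.

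[8] Hennie, F. C. (1966). On-Line Turing Machine Computations. *IEEE Trans. Electronic Computers* **15** 35–44.

[9] Jiang, H., Lee, Y. T., Song, Z. and Wong, S. C. (2020). An Improved Cutting Plane Method for Convex Optimization, Convex-Concave Games and its Applications. *52nd Sympos. on Theory of Computing*, ACM; arXiv:2004.04250.

[10] Marsden, A., Sharan, V., Sidford, A. and Valiant, G. (2022). Efficient Convex Optimization Requires Superlinear Memory. *35th Conf. on Learning Theory*.

[11] Menart, M., Nikolov, A. and Shamir, O. (2026). Stronger Memory-Query Tradeoffs for Convex Optimization. Preprint (quoted from memory; not used in any proof).

[12] Nemirovski, A. (1994). On Parallel Complexity of Nonsmooth Convex Optimization. *J. Complexity* **10** 451–463.

[13] Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

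[14] Vaidya, P. M. (1996). A New Algorithm for Minimizing Convex Functions over Convex Sets. *Math. Programming* **73** 291–341.

[15] Yu, J. and Blanchard, M. (2026). Exponential Memory/Query-Complexity Tradeoffs in High-Accuracy Feasibility Problems. arXiv:2611.29320.

[16] Optimal Oracle Complexity across All Dimensions with Quadratic Work per Iteration (2026). arXiv:2612.37288.
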